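# Degeneracy at Finite Precision: Widths, Degeneracy Degrees, and Dimensions of Optimal Faces in Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tijssen and Sierksma proved that the dual optimal face of a linear programming model has dimension $b+p-n$. Here $p$ is the dimension of the primal optimal face, $b$ the number of constraints binding on it, and $n$ the number of variables. We extend this identity to arbitrary closed convex cones in $\mathbb R^N$, and from exact to approximate solutions.

Let feasible primal and dual solutions of norm at most one and with duality gap at most $\varepsilon$ be given. We consider the widths of the two local $\varepsilon$-optimal sets and of the set of $\varepsilon$-binding constraints. Up to a factor $\kappa=8\sqrt N$, they are described by the eigenvalues of one symmetric matrix between $0$ and $I$ and of its two diagonal blocks. Up to a factor $\kappa^3$, every such matrix already occurs in linear programming. The identity holds for the numbers of widths above $\sqrt\varepsilon$ whenever no width lies in $[\varepsilon^{2/3}/\kappa,\kappa\varepsilon^{1/3}]$, and this cube-root threshold is sharp.

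If an optimal pair with zero gap exists, we also obtain an exact identity for every closed convex cone, without strict feasibility or strict complementarity. It uses first-order versions of $b$ and $p$ that coincide with the original numbers in linear programming.

**Keywords:** Conic Programming, Degeneracy, Optimal Faces, Approximate Solutions, Widths.

## 1. Introduction

Our setting is the following pair of conic programming models:

Primal model: $\min\{\langle c,x\rangle \mid x\in a+L;\ x\in K\}$

Dual model: $\min\{\langle a,y\rangle \mid y\in c+L^\perp;\ y\in K^*\}$.

Here $K\subseteq\mathbb R^N$ is any closed convex cone, $K^*$ is its dual cone, and $L$ is a linear subspace. We write $n=\dim L\ge1$ and $m=N-n\ge 1$, and denote the optimal faces by $F_P$ and $F_D$. The duality gap of a feasible pair is $\langle x,y\rangle$. A canonical LP-model with $n$ variables and $m$ further inequalities takes this form, with $K=\mathbb R^N_+$, when the slack variables are appended. The two models play symmetric roles, so each result below has a counterpart with primal and dual interchanged. For convex analysis we refer to Rockafellar [17].

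For LP-models, Tijssen & Sierksma [19, Theorem 4.2] prove that

$$\dim(F_D)=b(F_P)+\dim(F_P)-n, \tag{1}$$

where $b(F_P)$ is the number of constraints binding on $F_P$. They call the right-hand side the *degeneracy degree* of $F_P$. This theorem has two limitations. As its authors point out, the dimensions can jump under tiny changes of the data, which makes them hard to determine in inexact arithmetic. Also, for nonpolyhedral cones $\dim(F_D)$ is not a function of the primal constraints and $F_P$ at all. We address both.

Section 2 defines dimensions and degeneracy degrees at a tolerance $\varepsilon$. Section 3 shows that one convex body controls both $\varepsilon$-optimal sets. Section 4 contains the main results: a matrix form of (1) with constants independent of the cone and the data, a sharp condition under which (1) holds at tolerance $\varepsilon$, and an exact form of (1) for all models that have an optimal pair with zero gap. Consequences and earlier work are discussed in Section 5. In Section 6 we construct models which show that every matrix allowed by the main theorem occurs.

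## 2. Degeneracy at a given tolerance

Let $B$ be the Euclidean unit ball and let $0<\varepsilon<1$. A *reference pair* is a pair of feasible solutions $(x^0,y^0)$ with

$$\|x^0\|\le1,\qquad \|y^0\|\le 1,\qquad \langle x^0,y^0\rangle\le\varepsilon .$$

The norm bounds fix the units; they can be met by scaling $a$ and $c$. The pair is called *optimal* if $\langle x^0,y^0\rangle=0$. In that case both solutions are optimal, and the pair can be used for every $\varepsilon$. Define

$$X=\{z\in L\cap B\mid \langle c,z\rangle\le\varepsilon;\ x^0+z\in K+\varepsilon B\},$$
$$Y=\{w\in L^\perp\cap B\mid \langle a,w\rangle\le\varepsilon;\ y^0+w\in K^*+\varepsilon B\}.$$

We call $x^0+X$ and $y^0+Y$ the *$\varepsilon$-optimal sets*. Note that $\langle c,z\rangle=\langle y^0,z\rangle$ on $L$ and $\langle a,w\rangle=\langle x^0,w\rangle$ on $L^\perp$.

Each $u\in K^*$ is regarded as a primal constraint $\langle u,x\rangle\ge0$. By the definition of $X$,

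$$\langle u,x^0+z\rangle\ge-\varepsilon\|u\|\qquad(u\in K^*,\ z\in X). \tag{2}$$

The *$\varepsilon$-binding constraints* form the compact convex set

$$U=\{u\in K^*\cap B\mid \langle u,x^0+z\rangle\le\varepsilon\text{ for all }z\in X\}.$$

We work with the symmetric convex bodies

$$P=\tfrac12(X-X)\subseteq L,\qquad D=\tfrac12(Y-Y)\subseteq L^\perp,\qquad W=\operatorname{conv}(U\cup-U\cup\varepsilon B),$$

and call $W$ the *binding body*. Within its own space, each of them lies between the balls of radii $\varepsilon$ and $1$. A subscript $\varepsilon$ is added when the tolerance varies.

The $j$-th *width* $w_j(C)$ of a symmetric convex body $C$ is the largest radius of a $j$-dimensional ball in $C$ centered at the origin. Widths are monotone under inclusion, and the widths of an ellipsoid are its semi-axes. (All ellipsoids are centered at the origin.) The $j$-th *level* $\lambda_j(C)$ is defined by

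$$w_j(C)=\varepsilon^{\,1-\lambda_j(C)} .$$

The levels of $P$, $D$ and $W$ lie in $[0,1]$. Level $1$ indicates a direction of full size, and level $0$ a direction that has shrunk to the tolerance.

The *numerical dimension* $\dim_\varepsilon(C)$ is the number of widths larger than $\sqrt\varepsilon$, that is, of levels larger than $1/2$. The *numerical degeneracy degree* of the primal model is

$$\sigma_\varepsilon=\dim_\varepsilon(W)+\dim_\varepsilon(P)-n .$$

For an optimal reference pair there is also a notion without a tolerance. Call $u\in K^*$ *strongly binding* if $\max_{z\in X_\varepsilon}\langle u,x^0+z\rangle=O(\varepsilon)$ as $\varepsilon\to0$. Let $S$ be the span of the strongly binding constraints, and let $b^*=\dim S$. Let $p^*$ be the number of widths of $P_\varepsilon$ that are not $O(\varepsilon)$. The *first-order degeneracy degree* is

$$\sigma^*=b^*+p^*-n .$$

Both $\sigma_\varepsilon$ and $\sigma^*$ are computed from the primal model and $x^0$ alone. The next theorem shows that they extend the degeneracy degree of [19], and that widths tolerate errors in the data.

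**Theorem 2.1** *The following statements are true.*

1. *Let $K=\mathbb R^N_+$ and $s_i=\max\{\varepsilon,\max_{z\in X}(x^0+z)_i\}$. Let $\mathcal E$ be the ellipsoid with semi-axes $\varepsilon/s_i$ along the coordinate axes. Then $\mathcal E/\sqrt N\subseteq W\subseteq2\sqrt N\,\mathcal E$.*
2. *Let $K=\mathbb R^N_+$ and let the reference pair be optimal. Then $b^*=b(F_P)$ and $p^*=\dim(F_P)$. As $\varepsilon\to0$, exactly $\dim(F_P)$, $\dim(F_D)$ and $b(F_P)$ levels of $P$, $D$ and $W$, respectively, tend to $1$. All other levels tend to $0$.*
3. *Let $K$ be arbitrary. Let a second pair of models over $K$ have the subspace $QL$, with $Q$ orthogonal, and a reference pair $(\tilde x^0,\tilde y^0)$ for the same $\varepsilon$. If $\|Q-I\|$, $\|\tilde x^0-x^0\|$ and $\|\tilde y^0-y^0\|$ are at most $\varepsilon$, then corresponding widths for the two pairs differ by a factor of at most $5$.*

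**Proof.**

(1) The vectors $(\varepsilon/s_i)e_i$ belong to $U$, which gives the first inclusion. For $u\in U$, apply (2) to $u-u_ie_i$. This yields $u_i(x^0+z)_i\le2\varepsilon$ on $X$, and so $u_is_i\le2\varepsilon$. Since $s_i\le2$, the box with half-sides $2\varepsilon/s_i$ contains $\varepsilon B$ as well as $\pm U$. The second inclusion follows.

(2) By the error bound of Hoffman [7],

$$F_P\cap(x^0+B)\subseteq x^0+X\subseteq F_P+O(\varepsilon)B .$$

Hence the first $\dim(F_P)$ widths of $P$ are bounded away from zero, and the others are $O(\varepsilon)$. The same argument applies to $D$. Furthermore, $s_i=O(\varepsilon)$ if $x_i$ vanishes on $F_P$, and $s_i$ is bounded away from zero otherwise. Part 1 now gives the levels of $W$. Finally, a vector $u\ge0$ is strongly binding iff it is supported on the coordinates that vanish on $F_P$.

(3) Let $z\in X$. Then $\|(\tilde x^0+Qz)-(x^0+z)\|\le2\varepsilon$ and $\langle\tilde y^0,Qz\rangle\le3\varepsilon$. Therefore $Qz/3\in\tilde X$, and so $QP\subseteq3\tilde P$. For $u\in\tilde U$ we obtain

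$$\langle u,x^0+z\rangle\le 2\varepsilon+3\langle u,\tilde x^0+Qz/3\rangle-2\langle u,\tilde x^0\rangle\le5\varepsilon ,$$

so that $\tilde W\subseteq5W$. The remaining inclusions follow by exchanging the two pairs of models, and by exchanging primal and dual. □

Unlike the degree in [19], $\sigma^*$ can depend on the objective even when $F_P$ is fixed. A semidefinite example shows that this is unavoidable. Let $K$ be the cone of positive semidefinite matrices of order $3$, with the trace inner product. For $\gamma\in\{0,1\}$, minimize $(v+\gamma t)/2$ subject to

$$\begin{pmatrix}1&0&t\\0&t&0\\t&0&v\end{pmatrix}\succeq0 .$$

In both cases $n=2$ and $F_P$ is the point $t=v=0$. The dual optimal matrices are those with zero first row, $y_{22}=\gamma/2$, $y_{33}=1/2$ and $|y_{23}|\le\sqrt\gamma/2$. Hence $\dim(F_D)=\gamma$, although the constraints and $F_P$ do not depend on $\gamma$.

For $\gamma=1$, both $t$ and $v$ are $O(\varepsilon)$ on the $\varepsilon$-optimal set, and $\sigma^*=3+0-2=1$. For $\gamma=0$, we still have $v=O(\varepsilon)$, but $t$ can be as large as $\sqrt\varepsilon$. Only the multiples of the constraint $v\geq 0$ are then strongly binding, and $\sigma^*=1+1-2=0$.

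## 3. Sections and projections of the binding body

In [19] both optimal faces are read from one Balinski-Tucker Tableau. Here this role is played by $W$. Let $\pi$ be the orthogonal projection onto $L$, and let $C^\circ$ denote the polar within $L$ of a set $C\subseteq L$.

**Theorem 3.1** *For every closed convex cone and every reference pair:*

1. $\tfrac16D\subseteq W\cap L^\perp\subseteq6D$.
2. $\pi W\subseteq\varepsilon P^\circ\subseteq8\,\pi W$. *Equivalently,* $P\subseteq\varepsilon(\pi W)^\circ\subseteq8P$.

**Proof.** The set $X$ is the intersection of $L$, $B$, $\{z\mid\langle y^0,z\rangle\le\varepsilon\}$ and $K+\varepsilon B-x^0$. The origin is interior to the last three sets. By [17, Corollary 16.4.1], the support function of $X$ is the infimal convolution of the four support functions, and the infimum is attained. So, if $\langle k,z\rangle\le\eta$ on $X$, there are $v\in K^*$, $\mu\ge0$ and $r\in\mathbb R^N$ with

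$$k+v-\mu y^0-r\in L^\perp,\qquad \langle v,x^0\rangle+\varepsilon\|v\|+\varepsilon\mu+\|r\|\le\eta. \tag{3}$$

(1) Let $y=y^0+w$ with $w\in Y$, and let $u$ be the point of $K^*$ nearest to $y$. Then $\|u\|\le2$ and $\|y-u\|\le\varepsilon$. For $z\in X$,

$$\langle y,x^0+z\rangle=\langle y^0,x^0\rangle+\langle y^0,z\rangle+\langle w,x^0\rangle\le3\varepsilon .$$

As $\|x^0+z\|\le2$, we get $\langle u,x^0+z\rangle\le5\varepsilon$. Hence $u\in5U$ and $y\in6W$. This proves $D\subseteq6W$.

For the other inclusion, let $u\in U$. Apply (3) with $k=u$ and $\eta=\varepsilon-\langle u,x^0\rangle$, and put $w=u+v-\mu y^0-r$. We have

$$\langle u+v,x^0\rangle+\varepsilon\|v\|+\varepsilon\mu+\|r\|\le\varepsilon,$$

and all four terms are nonnegative. In particular $\mu\le1$. Since $y^0+w-u=v+(1-\mu)y^0-r$, it follows that

$$w\in L^\perp,\qquad\|w\|\le2,\qquad\langle x^0,w\rangle\le\varepsilon,\qquad y^0+w-u\in K^*+\varepsilon B. \tag{4}$$

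Now take $k\in W\cap L^\perp$. Then $\|k\|\le1$ and $\langle x^0,k\rangle\le\varepsilon$. Write $k=u'-u+e$ with $u,u'\in U$ and $\|e\|\le\varepsilon$, and choose $w$ for this $u$ as in (4). Then

$$y^0+w\in K^*+\varepsilon B,\qquad y^0+w+k\in K^*+2\varepsilon B .$$

Therefore $w/3$ and $(w+k)/3$ both belong to $Y$, and $k/6\in D$.

(2) For $u\in U$ and $z\in X$ we have $|\langle u,x^0+z\rangle|\le\varepsilon$, so $|\langle u,h\rangle|\le\varepsilon$ for $h\in P$. The last bound also holds for $u\in\varepsilon B$. Hence $\pi W\subseteq\varepsilon P^\circ$.

Conversely, let $k\in\varepsilon P^\circ$. Since $0\in X$, we have $|\langle k,z\rangle|\le2\varepsilon$ on $X$. Apply (3) with $\eta=2\varepsilon$. Then $k=\pi(\mu y^0+r-v)$ and $\|v\|\le2$. For $z\in X$,

$$\langle v,x^0+z\rangle=\langle v,x^0\rangle+\mu\langle y^0,z\rangle+\langle r,z\rangle-\langle k,z\rangle\le4\varepsilon ,$$

so $v\in4U$. Moreover $y^0\in2U$, which gives $\mu y^0+r\in(2\mu+\|r\|/\varepsilon)W\subseteq4W$. Thus $k\in8\,\pi W$. □

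It remains to relate the widths of a body to those of a section and of the complementary projection. We use the following known theorem. It was conjectured by Thompson, and proved for complex matrices in Klyachko [10] and for real matrices in Alekseev, Meinrenken & Woodward [1].

> **Product Theorem.** Let $f,g,h\in\mathbb R^N$. There are real matrices $T_1,T_2$ of order $N$ such that the logarithms of the singular values of $T_1$, $T_2$, $T_1T_2$ are $f$, $g$, $h$, iff there are real symmetric matrices $S_1,S_2$ of order $N$ such that the eigenvalues of $S_1$, $S_2$, $S_1+S_2$ are $f$, $g$, $h$.

A matrix $H$ of order $N$ is always partitioned so that its diagonal blocks $H_{11}$ and $H_{22}$ have orders $m$ and $n$. We say that a symmetric matrix $H$ *matches* an ellipsoid $\mathcal E$ if the eigenvalues of $H$, $H_{11}$, $H_{22}$ are the levels of $\mathcal E$, $\mathcal E\cap L^\perp$, $\pi\mathcal E$, respectively.

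**Theorem 3.2** *Fix $L$ and $\varepsilon$. Every full-dimensional ellipsoid is matched by a symmetric matrix, and every symmetric matrix matches a full-dimensional ellipsoid.*

**Proof.** Use orthonormal coordinates adapted to $L^\perp\oplus L$. The ellipsoids are the sets $TB$, where

$$T=\begin{pmatrix}A&G\\0&C\end{pmatrix}$$

is nonsingular. The semi-axes of $TB$, of its section and of its projection are the singular values of $T$, $A$ and $C$. Levels are obtained from logarithms of semi-axes by one fixed affine map, and such a map can also be applied to $H$. So it suffices to prove, for given $\omega,\alpha,\beta$, that the following are equivalent:

- (i) $\omega,\alpha,\beta$ are the logarithms of the singular values of some $T$, $A$, $C$ as above;
- (ii) $\omega,\alpha,\beta$ are the eigenvalues of $H$, $H_{11}$, $H_{22}$ for some symmetric $H$.

Below, $\tau\to\infty$, and $\alpha+\tau$ means that $\tau$ is added to each entry of $\alpha$.

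Assume (i). Then $e^\tau T=T_1T_2$ with

$$T_1=\begin{pmatrix}e^\tau A&GC^{-1}\\0&I\end{pmatrix},\qquad T_2=\begin{pmatrix}I&0\\0&e^\tau C\end{pmatrix}.$$

We have $e^{-\tau}T_1\to\operatorname{diag}(A,0)$ and $T_1^{-1}\to\operatorname{diag}(0,I)$. So the logarithms of the singular values of $T_1$ are $(\alpha+\tau,0,\dots,0)+o(1)$.

Apply the Product Theorem, and then change $S_1$ by $o(1)$. This gives $S_1$ and $S_2$ with eigenvalues exactly $(\alpha+\tau,0,\dots,0)$ and $(\beta+\tau,0,\dots,0)$, whose sum has eigenvalues $\omega+\tau+o(1)$. For large $\tau$, write $S_i=R_iR_i^T$, where $R_1$ has $m$ columns and $R_2$ has $n$ columns. The square matrix $R=(R_1\ R_2)$ satisfies $RR^T=S_1+S_2$. Hence $R^TR-\tau I$ has eigenvalues $\omega+o(1)$, and its diagonal blocks have eigenvalues $\alpha$ and $\beta$. These matrices are bounded, and any limit point satisfies (ii).

Assume (ii). For large $\tau$, write $H+\tau I=R^TR$ with $R=(R_1\ R_2)$ square, and apply the Product Theorem to $S_i=R_iR_i^T$. Put $A=\operatorname{diag}(e^{\alpha_i})$ and $C=\operatorname{diag}(e^{\beta_i})$. The singular value decompositions of $T_1$ and $T_2$ give an orthogonal matrix $Q$, depending on $\tau$, such that

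$$e^{-\tau}\begin{pmatrix}e^\tau A&0\\0&I\end{pmatrix}Q\begin{pmatrix}I&0\\0&e^\tau C\end{pmatrix}=\begin{pmatrix}AQ_{11}&e^\tau AQ_{12}C\\e^{-\tau}Q_{21}&Q_{22}C\end{pmatrix}$$

has singular values $e^{\omega_i}$. This matrix is therefore bounded, so $Q_{12}\to0$. Pass to a subsequence along which both this matrix and $Q$ converge. The limit of $Q$ is orthogonal and block triangular, hence block diagonal. So the limit of the displayed matrix satisfies (i). □

A symmetric matrix $H$ with $0\preceq H\preceq I$ is called a *level matrix with error $\eta$* if the levels of $W$, $D$ and $P$ differ by at most $\eta$ from the eigenvalues of

$$H,\qquad H_{11},\qquad I-H_{22},$$

respectively. All lists are taken in nonincreasing order.

**Lemma 3.3** *Let $0\preceq H\preceq I$ match an ellipsoid $\mathcal E$ with $\mathcal E/\nu\subseteq W\subseteq\nu\mathcal E$. Then $H$ is a level matrix with error $\log(8\nu)/\log(1/\varepsilon)$.*

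**Proof.** By Theorem 3.1, the widths of $W$, $D$ and $P$ are within a factor $8\nu$ of the semi-axes of $\mathcal E$, $\mathcal E\cap L^\perp$ and $\varepsilon(\pi\mathcal E)^\circ$. A semi-axis $\varepsilon^{1-\lambda}$ of $\pi\mathcal E$ corresponds to a semi-axis $\varepsilon^{\lambda}$ of $\varepsilon(\pi\mathcal E)^\circ$, which has level $1-\lambda$. □

## 4. Degeneracy degrees and dimensions

From now on, let

$$\kappa=8\sqrt N,\qquad\delta=\frac{\log\kappa}{\log(1/\varepsilon)} .$$

An error $\delta$ in a level corresponds to a factor $\kappa$ in a width.

**Theorem 4.1** *For every closed convex cone, every $\varepsilon\in(0,1)$ and every pair of models with a reference pair, there is a level matrix with error $\delta$.*

**Proof.** By the theorem of John [9] for symmetric bodies, there is an ellipsoid with $\mathcal E_0\subseteq W\subseteq\sqrt N\mathcal E_0$. Its semi-axes lie in $[\varepsilon/\sqrt N,1]$. Increase those below $\varepsilon$ to $\varepsilon$. The resulting ellipsoid $\mathcal E$ has all its levels in $[0,1]$ and satisfies $\mathcal E/\sqrt N\subseteq W\subseteq\sqrt N\mathcal E$. Theorem 3.2 provides a matching matrix $H$, and $0\preceq H\preceq I$. Now apply Lemma 3.3. □

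When the eigenvalues of $H$, $H_{11}$ and $H_{22}$ are all $0$ or $1$, formula (1) is the equation $\operatorname{tr}H=\operatorname{tr}H_{11}+\operatorname{tr}H_{22}$. The next theorem shows that the levels may be quite far from $0$ and $1$ before the formula fails. For $C\in\{P,D,W\}$, let

$$\rho_C=\max_j\min\{\lambda_j(C),\,1-\lambda_j(C)\}.$$

**Theorem 4.2** *Let a pair of models over a closed convex cone and a reference pair be given. If $\rho_P+\rho_D+\rho_W+3\delta<1$, then*

$$\dim_\varepsilon(D)=\sigma_\varepsilon .$$

*In particular, this equality holds if no width of $P$, $D$ or $W$ lies in $[\varepsilon^{2/3}/\kappa,\ \kappa\varepsilon^{1/3}]$.*

**Proof.** We begin with an observation on a matrix $M\succeq0$. Suppose that $M_{11}$ has $i$ eigenvalues at most $\theta_1$, and that $M_{22}$ has $j$ eigenvalues at most $\theta_2$, where $\theta_1,\theta_2\geq0$. For $z=(z_1,z_2)$ in the direct sum of the corresponding eigenspaces,

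$$\|M^{1/2}z\|\le\sqrt{\theta_1}\,\|z_1\|+\sqrt{\theta_2}\,\|z_2\|\le\sqrt{\theta_1+\theta_2}\,\|z\| .$$

So $M$ has $i+j$ eigenvalues at most $\theta_1+\theta_2$.

Let $H$ be as in Theorem 4.1, and let $p,d,b$ be the numerical dimensions of $P,D,W$. Put $\theta_1=\rho_D+\delta$, $\theta_2=\rho_P+\delta$ and $\theta_3=1-\rho_W-\delta$. By assumption, $\theta_1+\theta_2<\theta_3$.

For $M=H$ we can take $i=m-d$ and $j=p$. Since $H$ also has $b$ eigenvalues at least $\theta_3$,

$$(m-d)+p+b\le N .$$

For $M=I-H$ we can take $i=d$ and $j=n-p$. Since $I-H$ also has $N-b$ eigenvalues at least $\theta_3$,

$$d+(n-p)+(N-b)\le N .$$

Together these inequalities give $d=b+p-n$. Under the condition on the widths, each $\rho_C$ is less than $1/3-\delta$, which proves the last statement. □

The exact version needs no condition on the widths.

**Theorem 4.3** *Let a pair of models over a closed convex cone have an optimal reference pair.*

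1. *A constraint $u\in K^*$ is strongly binding iff $y-tu\in K^*$ for some $y\in F_D$ and $t>0$.*
2. *$p^*=\dim(L\cap S^\perp)$.*
3. *$\dim(F_D)=\dim(S\cap L^\perp)=\sigma^*$.*

*In particular, $b^*$ and $p^*$ do not depend on the optimal reference pair or on the scaling of $a$ and $c$.*

**Proof.** For $0<t\le1$ we have $tX_\varepsilon\subseteq X_{t\varepsilon}$. So for $u\in U_{t\varepsilon}$ and $z\in X_\varepsilon$,

$$t\langle u,x^0+z\rangle\le\langle u,x^0+tz\rangle\le t\varepsilon .$$

Hence the compact sets $U_\varepsilon$ decrease as $\varepsilon\to0$. They converge in the Hausdorff metric to their intersection $U_0$, and the strongly binding constraints are the nonnegative multiples of the elements of $U_0$. Consequently $W_\varepsilon$ decreases to $W_0=\operatorname{conv}(U_0\cup-U_0)$, which is a neighborhood of the origin in $S$.

(1) Let $y\in F_D$ and $y-tu\in K^*$. For $z\in X_\varepsilon$ we have $\langle y,x^0+z\rangle=\langle c,z\rangle\le\varepsilon$. Then (2) gives $t\langle u,x^0+z\rangle\le\varepsilon(1+\|y-tu\|)$, so $u$ is strongly binding.

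Conversely, let $u\in U_0$. Let $w$ be a limit point, as $\varepsilon\to0$, of the vectors in (4), and put $y=y^0+w$. Then $y-u\in K^*$, so $y$ is feasible. It is optimal because $\langle x^0,w\rangle\le0$.

(2) Let $V=L\cap S^\perp$. This is the orthogonal complement of $\pi S$ in $L$. Since $W_\varepsilon\to W_0$, the number $\max_{k\in W_\varepsilon}\langle k,h\rangle$ tends to zero uniformly over the unit vectors $h\in V$. By Theorem 3.1(2), $w_j(P_\varepsilon)/\varepsilon\to\infty$ for $j\le\dim V$.

By compactness, there is an $\eta>0$ with $\max_{k\in W_0}\langle k,h\rangle\ge\eta$ for all unit vectors $h\in\pi S$. Every subspace of $L$ of dimension larger than $\dim V$ contains such a vector. By Theorem 3.1(2), $w_j(P_\varepsilon)\le\varepsilon/\eta$ for $j>\dim V$.

(3) The sets $Y_\varepsilon$ decrease to $(F_D-y^0)\cap B$. So the sets $D_\varepsilon$ decrease to a set $D_0$ of dimension $\dim(F_D)$. Intersecting the inclusions of Theorem 3.1(1) over all $\varepsilon$ gives $\frac16D_0\subseteq W_0\cap L^\perp\subseteq6D_0$. Therefore

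$$\dim(F_D)=\dim(S\cap L^\perp)=\dim S-\dim\pi S=b^*-(n-p^*). \qquad\square$$

By Theorem 2.1(2), identity (1) is the case $K=\mathbb R^N_+$ of Theorem 4.3. It also follows from Theorem 4.2 by taking $\varepsilon$ sufficiently small.

A family of LP-models in one variable shows what happens before $\varepsilon$ is that small. Let $0<g,t\le1$ and $\varepsilon\le gt$, and consider

$$\min\{gt\,\xi\mid t\xi\ge0;\ 1-\xi\ge0\}.$$

Here $L$ is spanned by $(t,-1)$, $a=x^0=(0,1)$ and $c=y^0=(g,0)$. The set $X$ consists of the vectors $\xi(t,-1)\in B$ with $-\varepsilon/t\le\xi\le\varepsilon/(gt)$. The set $Y$ consists of the vectors $\zeta(1,t)\in B$ with $|\zeta|\le\varepsilon/t$. Using Theorem 2.1(1) for $W$, we find, up to absolute constant factors,

$$w_1(P)\approx\frac{\varepsilon}{gt},\qquad w_1(D)\approx\frac\varepsilon t,\qquad w_1(W)\approx g,\qquad w_2(W)\approx\varepsilon .$$

First take $g=1$. Both optimal faces are points for $t>0$ and half-lines for $t=0$. The widths have no such jump: those of $P$ and $D$ grow together from about $\varepsilon$ to about $1$ as $t$ decreases from $1$ to $\varepsilon$.

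Next take $g=t=\varepsilon^{1/3}$ and let $\varepsilon\to0$. The levels of $P$, $D$ and $W$ tend to $2/3$, $1/3$ and $(2/3,0)$. Hence $\dim_\varepsilon(D)=0$, whereas $\sigma_\varepsilon=1+1-1=1$. Since $\rho_P+\rho_D+\rho_W+3\delta\to1$, **Theorem 4.2 is sharp, even for LP-models**. The bound $1$ cannot be replaced by a larger constant. Nor can the interval be replaced by $[\varepsilon^{1-\theta}/\kappa',\kappa'\varepsilon^{\theta}]$ with $\theta>1/3$ and $\kappa'$ depending only on $N$.

## 5. Uniqueness and near-degeneracy

We give one consequence for exact solutions and two for approximate solutions.

**Corollary 1.** *Assume that an optimal reference pair exists.*

(a) *The dual optimal solution is unique iff $\sigma^*=0$.*

(b) *Let $\Phi=K^*\cap F_P^\perp$ be the cone of constraints binding on $F_P$. Then $\sigma^*\le\dim(L^\perp\cap\operatorname{span}\Phi)$. Equality holds under strict complementarity, that is, if $F_D$ meets the relative interior of $\Phi$.*

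**Proof.** Part (a) is contained in Theorem 4.3(3). A strongly binding constraint vanishes on $F_P\cap(x^0+B)$, and hence on $F_P$. So $S\subseteq\operatorname{span}\Phi$. If some $y\in F_D$ is relatively interior to $\Phi$, then every $u\in\Phi$ is strongly binding by Theorem 4.3(1). □

The sum of the levels of a body can be viewed as a fractional dimension. For these sums, (1) holds approximately whatever the widths are.

**Corollary 2.** *For every reference pair,*

$$\Big|\sum_j\lambda_j(D)-\Big(\sum_j\lambda_j(W)+\sum_j\lambda_j(P)-n\Big)\Big|\le2N\delta .$$

**Proof.** Take traces in Theorem 4.1. □

If $\rho_W$ and $\delta$ are small, then the primal and dual levels nearly agree after a shift of the index. This explains the case $g=1$ of the example above.

**Corollary 3.** *Let a reference pair be given and let $b=\dim_\varepsilon(W)$. Put $\lambda_j(C)=1$ for $j\le0$ and $\lambda_j(C)=0$ for $j>\dim C$. Then, for all integers $j$,*

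$$|\lambda_{j+b-n}(D)-\lambda_j(P)|\le2\rho_W+4\delta .$$

**Proof.** Take $H$ from Theorem 4.1, and replace its $b$ largest eigenvalues by $1$ and the others by $0$. This gives an orthogonal projector $\Pi$ with $\|H-\Pi\|\le\rho_W+\delta$. So the levels of $D$ and $P$ are within $\rho_W+2\delta$ of the eigenvalues of $\Pi_{11}$ and $I-\Pi_{22}$. From $\Pi^2=\Pi$ we get

$$\Pi_{21}\Pi_{11}=(I-\Pi_{22})\Pi_{21},\qquad\Pi_{12}\Pi_{21}=\Pi_{11}(I-\Pi_{11}).$$

For $0<\theta<1$, therefore, $\Pi_{21}$ maps the $\theta$-eigenspace of $\Pi_{11}$ injectively into that of $I-\Pi_{22}$. Likewise $\Pi_{12}$ gives an injection in the other direction. So the two matrices have the same eigenvalues in $(0,1)$, with the same multiplicities. Their traces differ by $b-n$, and hence so do the multiplicities of the eigenvalue $1$. □

We now compare these results with the closest earlier work known to us.

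In Alizadeh, Haeberly & Overton [2] it is proved for semidefinite models that primal nondegeneracy implies dual uniqueness, and that the converse holds under strict complementarity. Pataki [15] develops this theory for cones, with nondegeneracy expressed as $L^\perp\cap\operatorname{span}\Phi=\{0\}$; see also Im [8]. Corollary 1(b) recovers these facts. It is standard in that theory that $\dim(F_D)$ can be computed from the smallest face of $K^*$ containing $F_D$. Theorem 4.3 identifies this face, and both terms $b^*$ and $p^*$, from the primal model alone. For LP-models its first part is the strict complementarity theorem of Goldman & Tucker [6].

In Shapiro [18] conditions for the uniqueness of multipliers under cone constraints are given. They are formulated at a known multiplier, which Corollary 1(a) does not need.

In Pataki [16] a normal form is given for all semidefinite models that lack strict complementarity. It certifies the maximum ranks of the optimal solutions. In Ma & Sun [13] it is shown that the sets of solution-set dimensions of a convex function and of its conjugate, taken over all linear perturbations, can be prescribed independently. Both results concern exact solutions.

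In Freund [4] it is proved that the largest norm on a primal level set is nearly inversely proportional to the largest distance to the boundary of the cone on a dual level set. This is the nearest predecessor of Theorem 3.1, which compares entire bodies rather than two radii. For strictly feasible models, a related polarity holds between the primal and dual ellipsoids defined by a barrier on the central path; see Nesterov & Nemirovskii [14]. Thresholds such as $\sqrt\varepsilon$ are used in Facchinei, Fischer & Kanzow [3] to identify binding constraints sufficiently close to a solution.

The matrix theory in Section 3 is borrowed: Theorem 3.2 is a limiting form of the Product Theorem. The link between complementary diagonal blocks and sums of matrices appears in Li & Poon [12], and singular values of block triangular matrices are studied in Li & Mathias [11]. The possible eigenvalues of a sum are described by Horn's inequalities; see Fulton [5]. We are not aware of an earlier connection between these inequalities and degeneracy in optimization.

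## 6. Constructing models from a level matrix

Theorem 4.1 says that the levels of every pair of models come from a matrix. We now show that, conversely, every matrix between $0$ and $I$ comes from a pair of LP-models. Step 1 below rests on an existence theorem, and no running time is claimed.

**Construction Realize-H**

**Input:** Integers $m,n\geq1$, a symmetric matrix $H$ of order $N=m+n$ with $0\preceq H\preceq I$, and $\varepsilon\in(0,1)$.

**Output:** A pair of LP-models with an optimal reference pair.

**Step 1.** Take a subspace $L$ of dimension $n$. Using Theorem 3.2, choose an ellipsoid $\mathcal E$ matched by $H$.

**Step 2.** Choose orthonormal coordinates along the axes of $\mathcal E$, and let $K=\mathbb R^N_+$ in these coordinates. Denote the semi-axes by $q_1,\dots,q_N\in[\varepsilon,1]$.

**Step 3.** Put $a_i=\varepsilon/(Nq_i)$ and $c_i=q_i/N$. Let $(x^0,y^0)$ be any pair of optimal solutions.

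**Theorem 6.1** *The LP-models produced by Realize-H are strictly feasible, $(x^0,y^0)$ is an optimal reference pair, and $H$ is a level matrix with error $3\delta$.*

**Proof.** The positive vectors $a$ and $c$ are feasible, so an optimal pair exists and has zero gap. Since $a-x^0$ is orthogonal to $c-y^0$,

$$\langle c,x^0\rangle+\langle a,y^0\rangle=\langle a,c\rangle=\varepsilon/N .$$

Hence $\sum_i q_ix^0_i\le\varepsilon$ and $\sum_i y^0_i/q_i\le1$. As $\varepsilon\le q_i\le1$, the vectors $x^0$, $y^0$, $a$ and $c$ all have norm at most $1$.

We estimate the numbers $s_i$ of Theorem 2.1(1). The vector $(a-x^0)/2$ belongs to $X$, so $s_i\ge a_i/2$. For $z\in X$ we have $\langle c,x^0+z\rangle\le2\varepsilon$. Applying (2) to $c-c_ie_i$ gives $c_i(x^0+z)_i\le3\varepsilon$, so $s_i\le3\varepsilon/c_i$. Thus

$$\frac{q_i}{3N}\le\frac{\varepsilon}{s_i}\le2Nq_i .$$

By Theorem 2.1(1), Lemma 3.3 applies with $\nu=4N^{3/2}$. Finally, $8\nu\le\kappa^3$. □

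Theorems 4.1 and 6.1 together determine which triples of level sequences are possible, up to an error of $3\delta$.

The LP-models of Theorem 6.1 depend on $\varepsilon$, as they must in general by Theorem 2.1(2). With a general cone and two more dimensions, one fixed pair of models displays all matrices.

**Theorem 6.2** *For all $m,n\ge1$ there is a pair of models over a closed convex cone in $\mathbb R^{N+2}$, with a subspace of dimension $n+1$ and an optimal reference pair, that has the following property. For every symmetric $H$ of order $N$ with $0\preceq H\preceq I$, there is a sequence $\varepsilon\to0$ along which $\operatorname{diag}(0,H,1)$ is a level matrix with error tending to zero.*

**Proof.** Fix $L\subseteq\mathbb R^N$ of dimension $n$. Let $H_1,H_2,\dots$ be dense among the symmetric matrices with $0\prec H\prec I$. Choose successively tolerances $\varepsilon_k\downarrow0$, and ellipsoids $\mathcal E_k$ matched by $H_k$ at tolerance $\varepsilon_k$, such that

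$$\mathcal E_{k+1}\subseteq\mathcal E_k,\qquad\mathcal E_k/\varepsilon_k\subseteq\mathcal E_{k+1}/\varepsilon_{k+1}. \tag{5}$$

Any sufficiently small $\varepsilon_{k+1}$ will do, because all levels of $\mathcal E_{k+1}$ are fixed and lie strictly between $0$ and $1$. Let $h_k$ be the support function of $\mathcal E_k$, and define

$$K=\{(s,\xi,t)\in\mathbb R_+\times\mathbb R^N\times\mathbb R_+\mid h_k(\xi)\le\varepsilon_ks+t\text{ for all }k\}.$$

Take the subspace $\{0\}\times L\times\mathbb R$, together with $a=x^0=(1,0,0)$ and $c=y^0=(0,0,1)$.

Fix $k$ and let $\varepsilon=\varepsilon_k$. Put $C=[-\varepsilon,\varepsilon]\times\mathcal E_k\times[-1,1]$. We claim that $C/8\subseteq W\subseteq2C$.

For $v\in\mathcal E_k$, the vectors $u_\pm=(\varepsilon,\pm v,1)$ lie in $K^*$ and have norm at most $2$. On $x^0+X$ we have $\langle u_++u_-,x\rangle\le4\varepsilon$, so (2) gives $u_\pm\in6U$. Hence $(0,v,0)\in6W$. Since $(\varepsilon,0,0)$ and $(0,0,1)$ lie in $W$, we get $C\subseteq8W$.

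Conversely, let $u=(u_0,v,u_1)\in U$. Then $0\le u_0=\langle u,x^0\rangle\le\varepsilon$ and $|u_1|\le1$. Suppose that $h_k(\xi)\le\varepsilon$. By (5), $h_j(\xi)\le\max\{\varepsilon_j,\varepsilon\}$ for all $j$, so $(1,\pm\xi,\varepsilon)\in K$. Because $u\in K^*$, it follows that $|\langle v,\xi\rangle|\le2\varepsilon$. As this holds for all such $\xi$, we have $v\in2\mathcal E_k$. Also $\varepsilon B\subseteq C$, and the claim follows.

Let $\mathcal E$ be the ellipsoid obtained from $\mathcal E_k$ by adding a semi-axis $\varepsilon$ in the first coordinate and a semi-axis $1$ in the last. It is matched by $\operatorname{diag}(0,H_k,1)$, and $\mathcal E\subseteq C\subseteq\sqrt3\,\mathcal E$. By Lemma 3.3 with $\nu=8$, this matrix is a level matrix with error $\log64/\log(1/\varepsilon_k)$. It remains to pass to a subsequence with $H_k\to H$. □

## 7. Conclusions

The identity of Tijssen & Sierksma [19] is the trace of a relation between a symmetric matrix and its two diagonal blocks. Given a reference pair, this relation holds for every closed convex cone, up to a factor $8\sqrt N$ in the widths. Conversely, LP-models realize every admissible matrix up to the cube of that factor.

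The identity itself survives at tolerance $\varepsilon$ when the widths avoid the range from $\varepsilon^{2/3}/\kappa$ to $\kappa\varepsilon^{1/3}$, and the cube root cannot be improved. When an optimal pair with zero gap exists, it holds exactly for all closed convex cones, provided that binding constraints and primal dimensions are counted to first order.

We have not determined the best dependence of $\kappa$ on $N$. The constants in Theorem 3.1 are absolute, and the dimension enters Theorem 4.1 only when the binding body is replaced by an ellipsoid.
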